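# Nearly Parametric Minimax Rates for Complier Average Causal Effects in Mixtures of Experts with Nonlinear Entire Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Without monotonicity or the exclusion restriction, the Complier Average Causal Effect (CACE) in a trial with a binary outcome is governed by a mixture of experts with seven logits, observed through only four regression functions. Root-$n$ estimators are available for linear logits. We determine the attainable accuracy for nonparametric logits. We assume continuous covariates on a cube, and logits that are entire functions obeying known growth and gradient bounds. Examples are Gaussian-kernel machines and bounded-weight GELU networks with one hidden layer of any width. If seven explicit combinations of the logits are not affine, constrained maximum likelihood estimates all logits and the CACE with error at most
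$$n^{-1/2}\exp\Big\{C\,\frac{\log n\,\log\log\log n}{\log\log n}\Big\}=n^{-1/2+o(1)}$$
in every fixed dimension. This is the local minimax rate, up to the constant $C$. Around linear logits, by contrast, no polynomial rate holds uniformly on any Gaussian-kernel neighborhood. The upper bound extends, up to symmetries, to every non-redundant architecture that is rational in the exponentials of its logits, if these are linearly independent modulo affine functions. Our main tool is a quantitative form of Borel's theorem on sums of exponentials.

## 1. Introduction

Participants in randomized experiments often take a treatment other than the one allocated to them. A natural target is then the CACE, the mean effect among those who would follow either allocation. Instrumental variable methods identify it when nobody defies their allocation and when allocation acts on the outcome only through treatment (Imbens and Angrist, 1994; Angrist et al., 1996). Both conditions can fail in practice.

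Grolleau et al. (2024) dispense with both. They model the four compliance strata with a softmax gating network and the outcome in each stratum with an expert. With linear logits, they obtain identifiability and a root-$n$ estimator. They ask which regularity conditions would allow nonparametric networks, and whether flexible learners could then give efficient estimators of the CACE.

The second question is the harder one. At each covariate value, four equations constrain seven unknowns. The missing information must come from the way the networks vary with the covariates, and one would expect such an inverse problem to be severely ill-posed. Injectivity alone gives no rate.

This paper finds the rate for an infinite-dimensional class of entire logits. Write
$$\Lambda(s)=\frac{\log s\,\log\log\log s}{\log\log s},$$
so that $e^{\Lambda(n)}$ exceeds every power of $\log n$ but is $n^{o(1)}$. Our contributions, all for logits in this class and continuous covariates, are the following.

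1. Under a nonlinearity condition, constrained maximum likelihood recovers the gate, the experts and the CACE at rate $n^{-1/2}e^{O(\Lambda(n))}$. A companion confidence interval is valid over the whole class and attains this length under the same condition.
2. The rate is locally minimax, up to the constant in the exponent. In particular, no method is locally uniformly root-$n$ consistent.
3. The nonlinearity condition cannot be dropped. On every Gaussian-kernel neighborhood of a linear-logit model, the minimax error is at least $e^{-C\sqrt{\log n}}$.
4. The same rate governs all non-redundant rational architectures with more logits than the observed probabilities determine pointwise, provided the logits are linearly independent modulo affine functions.

Section 2 reviews earlier work and Section 3 introduces the model. Section 4 presents the estimator and Section 5 the lower bounds. Section 6 treats other architectures, and Section 7 discusses limitations. Proofs are in the appendices.

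## 2. Related Work

When instrumental variable assumptions are weakened, most methods report bounds or sensitivity analyses (Balke and Pearl, 1997; Wu and Antonelli, 2024; Chen et al., 2026; Tian et al., 2026). Point identification can be restored by equating outcome means across strata (Ding and Lu, 2017), by auxiliary variables (Jiang and Ding, 2021), or by functional form. We follow the last route. Our closest predecessor is Grolleau et al. (2024), whose guarantees are parametric.

Identifiability and estimation rates for mixtures of experts have been studied with parametric gates and experts (Jiang and Tanner, 1999; Nguyen et al., 2025). Analytic continuation has been used to identify neural networks from their output (Vlačić and Bölcskei, 2019). Nearly parametric rates are known in deconvolution when the signal is smoother than the noise (Butucea and Tsybakov, 2008). There the forward map is injective on all signals. Ours is not even injective on real-analytic functions.

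The injectivity we need is a short consequence of a theorem of Borel (1897). Our contribution is its quantitative counterpart, Theorem 6. Inequalities of this type are classical for linear exponents (Nazarov, 1993), and Coman and Poletsky (2007) study polynomials restricted to graphs of entire functions. We borrow two classical devices: removing one exponential at a time by differentiation, and bounding a logarithmic derivative away from zeros. The statistical steps use the likelihood-ratio argument of Wong and Shen (1995) and Le Cam's two-point method.

## 3. Setup

### 3.1 A probability model for the trial

An individual has covariates $X\in\mathcal X=[0,1]^p$, a binary allocation $Z$, and binary potential treatments $T(z)$ and outcomes $Y(z)$ under allocation $z$. We observe $n$ independent copies of $(X,Z,T,Y)$, with $T=T(Z)$ and $Y=Y(Z)$. The stratum $S$ is $c$, $a$, $n$ or $d$ (complier, always-taker, never-taker, defier) according as $(T(0),T(1))$ is $(0,1)$, $(1,1)$, $(0,0)$ or $(1,0)$.

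**Assumption 1 (Random allocation).** $Z$ is independent of $(S,Y(0),Y(1))$ given $X$, and $\mathbb P(Z=1\mid X)$ is bounded away from $0$ and $1$. The density of $X$ is bounded above and away from $0$ on $\mathcal X$.

**Definition 2 (Logit class).** $\mathcal E_B$ is the set of entire functions $\varphi$ on $\mathbb C^p$ that are real on $\mathbb R^p$ and satisfy
$$|\varphi(z)|\le Be^{B|z|^2}\ \text{ on }\mathbb C^p,\qquad |\nabla\varphi(x)|\le B\ \text{ on }\mathbb R^p .$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of the Gaussian kernel $e^{-|x-x'|^2/2\tau^2}$, for a fixed $\tau>0$. Its elements satisfy $|\varphi(z)|\le\|\varphi\|_{\mathcal H}e^{|\operatorname{Im}z|^2/\tau^2}$, and their derivatives of each order are bounded on $\mathbb R^p$ by a multiple of $\|\varphi\|_{\mathcal H}$. Hence an affine function plus a ball of $\mathcal H$ lies in some $\mathcal E_B$.

So do all networks $\sum_jc_j\sigma(w_j^Tx+b_j)$, of any width, with GELU, erf or sine activation and a common bound on $\sum_j|c_j|$, $|w_j|$ and $|b_j|$. The union of the $\mathcal E_B$ is dense in $C(\mathcal X)$.

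**Assumption 3 (Mixture of experts).** With $f_d=0$,
$$\rho_k(x):=\mathbb P(S=k\mid X=x)=\frac{e^{f_k(x)}}{\sum_le^{f_l(x)}},\qquad Q_{kz}(x):=\mathbb P(Y(z)=1\mid S=k,X=x)=\operatorname{expit}h_{kz}(x)$$
for all strata $k$ in the first formula and for $kz\in\{c1,a1,c0,n0\}$ in the second. Moreover,
$$\theta:=(f_c,f_a,f_n,h_{c1},h_{a1},h_{c0},h_{n0})\in\mathcal E_B^7 .$$

The other four outcome probabilities are unrestricted. Defiers are present, and allocation may affect outcomes directly.

**Assumption 4 (Nonlinearity).** Put $u=f_c-f_a$ and $v=f_n-f_d$. None of the seven functions $u$, $v$, $u+v$, $u-v$, $f_c-f_n$, $h_{c1}$, $h_{c0}$ is affine.

This excludes finitely many proper linear subspaces. It allows a null effect, $h_{c1}=h_{c0}$.

### 3.2 Notation

We write $\|\cdot\|$ for the supremum norm on $\mathcal X$, maximized over coordinates, and $\|\cdot\|_2$ for the $L^2(\mathcal X)$ norm. By Montel's theorem and the identity theorem, $\mathcal E_B$ is compact for $\|\cdot\|$, and convergence in it is locally uniform on $\mathbb C^p$. The Gaussian-kernel neighborhood of $\theta$ is the compact set
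$$\mathcal B(\theta,\gamma)=\{\theta+\varphi:\ \max_j\|\varphi_j\|_{\mathcal H}\le\gamma\}.$$

The regressions $\pi_z(x)=\mathbb E(T\mid Z=z,X=x)$ and $r_z(x)=\mathbb E(Y\mathbb 1\{T=z\}\mid Z=z,X=x)$ are
$$\pi_1=\rho_c+\rho_a,\quad \pi_0=\rho_a+\rho_d,\quad r_1=\rho_cQ_{c1}+\rho_aQ_{a1},\quad r_0=\rho_cQ_{c0}+\rho_nQ_{n0}.$$
We collect them in $m(\theta)=(\pi_1,\pi_0,r_1,r_0)$.

### 3.3 The CACE estimand

The target is
$$\Delta(\theta)=\mathbb E\{Y(1)-Y(0)\mid S=c\}=\frac{\mathbb E[\rho_c(X)\{Q_{c1}(X)-Q_{c0}(X)\}]}{\mathbb E[\rho_c(X)]}.$$

## 4. Inference

### 4.1 Step 1: joint estimation of the gate and the experts

Let $W=(T,Y\mathbb 1\{T=Z\})$. Given $(X,Z)$, it takes three values. Their probabilities are $(1-\pi_1,\pi_1-r_1,r_1)$ if $Z=1$ and $(\pi_0,1-\pi_0-r_0,r_0)$ if $Z=0$. Let $\ell(\theta)$ be the resulting conditional log-likelihood of the sample.

Choose a closed class $\mathcal F\subset\mathcal E_B^7$, for instance one of the classes above or its closure. Define
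$$\hat\theta\in\arg\max_{\mathcal F}\ell,\qquad \mathcal C=\{\theta'\in\mathcal F:\ \ell(\theta')\ge\ell(\hat\theta)-(\log n)^{p+2}\}.$$

### 4.2 Final step: plug-in estimation of the CACE

Let $\tilde\Delta(\theta')$ be $\Delta(\theta')$ with both expectations replaced by averages over $X_1,\dots,X_n$. Our estimator and interval are
$$\hat\Delta=\tilde\Delta(\hat\theta),\qquad \mathrm{CI}=\Big[\min_{\mathcal C}\tilde\Delta-\tfrac{\log n}{\sqrt n},\ \max_{\mathcal C}\tilde\Delta+\tfrac{\log n}{\sqrt n}\Big].$$

**Theorem 5 (Upper bound).** *Suppose Assumptions 1 and 3 hold.*

*(i) For all large $n$ and all $\theta\in\mathcal F$, $\mathbb P_\theta\{\Delta(\theta)\in\mathrm{CI}\}\ge1-2/n$.*

*(ii) Let $\Theta\subset\mathcal F$ be a compact set on which Assumption 4 holds. There is a constant $C$ such that, for all large $n$ and all $\theta\in\Theta$, with probability at least $1-2/n$,*
$$\max\big\{\|\hat\theta-\theta\|,\ |\hat\Delta-\Delta(\theta)|,\ \operatorname{length}(\mathrm{CI})\big\}\le n^{-1/2}e^{C\Lambda(n)}.$$

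Appendix C gives the proof. Assumption 4 is required of the truth only, not of the other members of $\mathcal F$. Since $\hat\theta$ includes the gate, the theorem also covers the joint law of $(T(0),T(1))$ given $X$.

### 4.3 Why the rate is nearly parametric

After clearing denominators, the derivative of $m$ in a polynomial direction is a sum of polynomials times exponentials. The next result limits the cancellation in such a sum.

**Theorem 6 (Quantitative Borel inequality).** *Let $\mathcal K\subset\mathcal E_B^J$ be a compact set on which no $\varphi_1-\varphi_j$, $j\ge2$, is affine. There are $C,\kappa>0$ such that, for all large $N$, all $\varphi\in\mathcal K$, and all polynomials $P_j$ of degree at most $N$ with $\|P_j\|\le1$,*
$$\|P_1\|\le(\log N)^{CN}\Big(\Big\|\sum_{j=1}^JP_je^{\varphi_j}\Big\|_2+N^{-N/6}\Big)^{\kappa}.$$

Inverting the derivative of $m$ on polynomials of degree $N$ thus costs a factor $(\log N)^{CN}$. Such polynomials approximate members of $\mathcal E_B$ to within $N^{-cN}$, which is far smaller. Balancing the two gives an inverse that is almost Lipschitz.

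**Theorem 7 (Stability).** *Let $\Theta\subset\mathcal E_B^7$ be a compact set on which Assumption 4 holds. There are $C,\varepsilon_0>0$ such that, for $\theta\in\Theta$, $\theta'\in\mathcal E_B^7$ and $0<\varepsilon\le\varepsilon_0$,*
$$\|m(\theta')-m(\theta)\|_2\le\varepsilon\quad\Longrightarrow\quad\|\theta'-\theta\|\le\varepsilon\, e^{C\Lambda(1/\varepsilon)}.$$

Theorem 6 is proved in Appendix A and Theorem 7 in Appendix B.

## 5. Lower bounds and the particular case of linear logits

In this section, estimators may use all the data. They may also know the law of $(X,Z)$ and the four unrestricted outcome probabilities.

**Theorem 8 (Lower bounds).** *Suppose Assumptions 1 and 3 hold, and let $\gamma>0$. Then*
$$\liminf_{n\to\infty}\ \inf_{\check\Delta}\ \sup_{\theta'\in\mathcal B(\theta,\gamma)}\mathbb P_{\theta'}\{|\check\Delta-\Delta(\theta')|\ge\delta(n)\}\ge\tfrac12$$
*in each of the following cases:*

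*(i) $\theta$ is arbitrary and $\delta(n)=n^{-1/2}e^{\Lambda(n)/11}$;*

*(ii) $f_c,f_a,h_{c1},h_{a1}$ are affine and $\delta(n)=e^{-C\sqrt{\log n}}$, for some $C$ depending on $\theta$, $\tau$ and $p$.*

The proof is in Appendix C. Assumption 4 persists on $\mathcal B(\theta,\gamma)$ for small $\gamma$, because the norm of $\mathcal H$ controls second derivatives. Theorems 5 and 8 therefore give the local minimax rate.

**Corollary 9 (Minimax rate).** *Under Assumptions 1, 3 and 4, for every sufficiently small $\gamma>0$ there is $C$ such that, for all large $n$,*
$$n^{-1/2}e^{\Lambda(n)/12}\le\inf_{\check\Delta}\sup_{\theta'\in\mathcal B(\theta,\gamma)}\mathbb E_{\theta'}|\check\Delta-\Delta(\theta')|\le n^{-1/2}e^{C\Lambda(n)}.$$

Thus debiasing (Chernozhukov et al., 2018) cannot deliver a locally uniform root-$n$ rate in this model, while plain maximum likelihood comes within $n^{o(1)}$ of it.

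Theorem 8(ii) covers the linear-logit model of Grolleau et al. (2024). Its root-$n$ guarantee depends on exact linearity. Allowing departures of arbitrarily small $\mathcal H$-norm rules out every uniform polynomial rate.

## 6. Other architectures

Let $W$ now be any finite-valued response with $\mathbb P(W=w\mid X=x)=\Psi_w(\theta(x))>0$, where $\theta\in\mathcal E_B^D$ and $X$ has a density as in Assumption 1.

Call $\Psi$ *rational* if each $\Psi_w(y)$ is a ratio of polynomials in $e^{y_1},\dots,e^{y_D}$ with positive denominator. This includes mixtures and hierarchical mixtures of logistic experts with softmax gates.

Call $\Psi$ *non-redundant* if $b^T\nabla\Psi\equiv0$ only for $b=0$. Let $\mathcal G$ be the group of invertible affine maps $A$ of $\mathbb R^D$ with $\Psi\circ A=\Psi$. Relabelings of exchangeable experts are examples.

**Theorem 10.** *Let $\Psi$ be rational and non-redundant. Let $\Theta\subset\mathcal E_B^D$ be a compact set on which $\theta_1,\dots,\theta_D$ are linearly independent modulo affine functions.*

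*(i) Let $\hat\theta$ maximize the likelihood over a closed $\mathcal F$ with $\Theta\subset\mathcal F\subset\mathcal E_B^D$. There is $C$ such that, for all large $n$ and all $\theta\in\Theta$, with probability at least $1-1/n$,*
$$\inf_{A\in\mathcal G}\|\hat\theta-A\theta\|\le n^{-1/2}e^{C\Lambda(n)}.$$

*(ii) Suppose the Jacobian of $\Psi$ has rank less than $D$ everywhere. For $\theta\in\Theta$ and small $\gamma>0$, the minimax risk in $\|\cdot\|$ for estimating the logits on $\mathcal B(\theta,\gamma)$ lies between $n^{-1/2}e^{\Lambda(n)/12}$ and $n^{-1/2}e^{C\Lambda(n)}$ for some $C$ and all large $n$.*

Appendix D contains the proof. The number of logits may be arbitrarily large compared with the number of observed probabilities.

## 7. Discussion

For nonlinear entire logits, dropping monotonicity and the exclusion restriction costs a factor $n^{o(1)}$ in the rate, and we have determined that factor up to the constant in its exponent. The price is a strong functional-form assumption. Equation (3) below produces real-analytic logits on $\mathcal X$ with the same observed law and a different CACE. The data therefore cannot confirm Assumption 3, and Hölder or Sobolev smoothness cannot replace it.

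The results are asymptotic. The ratio $\Lambda(n)/\log n$ decays very slowly, our constants are not explicit, and we make no claim about realistic sample sizes. The estimator needs a bound $B$ and a global maximizer of the likelihood, and we do not analyze the EM algorithm. The model also excludes strata of probability zero. The sharp constant in Corollary 9 and the exact rate around linear logits remain open.

## Appendix A. Proof of the quantitative Borel inequality

Constants $C,c,\kappa>0$ may change from line to line. They never depend on $N$, on $n$, or on the point of the compact set under consideration. For bounded nonnegative quantities, write $a\preceq b$ if, for all large $N$,
$$a\le(\log N)^{CN}(b+N^{-N/6})^\kappa .$$
This relation is transitive and preserved by finite sums on the left. Its version for $3N$ implies its version for $N$. Finally, $1\preceq b$ implies $b\ge(\log N)^{-CN}$ for large $N$.

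Let $I=[-s,s]$, let $\|\cdot\|_I$ be the supremum norm on $I$, and let $M(r,\psi)=\max_{|t|\le r}|\psi(t)|$ over complex $t$. For a polynomial $U$ of degree at most $N$, the Markov and Bernstein inequalities (Borwein and Erdélyi, 1995) state
$$\|U'\|_I\le N^2\|U\|_I/s,\qquad M(r,U)\le(1+2r/s)^N\|U\|_I .\tag{1}$$
We also use Landau's inequality, $\|F'\|_I\le C(\|F\|_I+\|F\|_I^{1/2}\|F''\|_I^{1/2})$.

If $\|F\|\le C$ and $\|\nabla F\|\le CN^2$, then $|F|\ge\|F\|/2$ on a subcube of side $c\|F\|/N^2$. Hence
$$\|F\|\le CN^2\|F\|_2^{2/(p+2)},\quad\text{so that}\quad\|F\|\preceq\|F\|_2.\tag{2}$$

**Lemma 11.** *If $\varphi$ is entire and $|\varphi(z)|\le Be^{B|z|^2}$, its Taylor polynomial of degree $N$ is within $N^{-N/5}$ of $\varphi$ on $\{|z|\le N^{1/4}\}$, for $N\ge N_0(B)$.*

*Proof.* By Cauchy's estimate at radius $\sqrt N$, the homogeneous term of degree $k$ is at most $Be^{BN}N^{-k/4}$ on this set. Sum over $k>N$. ∎

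**Lemma 12.** *Let $U,V$ be polynomials of degree at most $N$, let $r\ge\max(1,s)$, and let $\psi$ be entire with $M(r,\psi)\ge32N^2+1$. Then $G=VU'-V'U+\psi UV$ satisfies*
$$M(2r,G)\ge e^{-CN}\|U\|_I\|V\|_I$$
*with an absolute constant $C$.*

*Proof.* Assume $UV\not\equiv0$, and let $a_i$ be its at most $2N$ zeros. For $\varrho$ uniform on $[r,2r]$, the variable
$$\log\frac{2r+|a_i|}{|\varrho-|a_i||}$$
is nonnegative. Its mean is bounded by an absolute constant, as one sees by treating $|a_i|\le4r$ and $|a_i|>4r$ separately. The sum of these variables is therefore at most $CN$ with probability at least $1/2$. Also, $\min_i|\varrho-|a_i||<r/(16N)$ has probability at most $1/4$.

Fix $\varrho$ for which the sum is at most $CN$ and the minimum is at least $r/(16N)$. Since $|t'-a_i|\le2r+|a_i|$ for $t'\in I$, we have on the whole circle $|t|=\varrho$
$$|UV|\ge e^{-CN}\|U\|_I\|V\|_I,\qquad |U'/U-V'/V|\le32N^2 .$$
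By the maximum principle, $|\psi|\ge32N^2+1$ somewhere on this circle. At that point, $|G|=|UV|\,|\psi+U'/U-V'/V|\ge|UV|$. ∎

*Proof of Theorem 6.* By compactness, it suffices to work in a neighborhood of a given $\varphi\in\mathcal K$.

*Step 1: growth along lines.* No Hessian of $\varphi_1-\varphi_j$ vanishes identically. We can therefore choose an interior point $x_0$ and a real unit vector $e$ with $\partial_e^2(\varphi_1-\varphi_j)(x_0)\ne0$ for all $j\ge2$. The entire function
$$\psi_j(t)=\partial_e(\varphi_1-\varphi_j)(x+te)$$
is bounded by $2B$ on $\mathbb R$ and is nonconstant when $x=x_0$. By Liouville's theorem, $|\psi_j(t_j)|>4B$ for some non-real $t_j$. This inequality persists for $|x-x_0|\le s$ and $\varphi$ in a neighborhood, if $s$ is small. Shrink $s$ so that the ball of radius $2s$ about $x_0$ lies in $\mathcal X$.

Consider the upper or lower half-disc of radius $r$ containing $t_j$. Its arc has harmonic measure at most $C/r$ at $t_j$. The subharmonic function $\log|\psi_j/2B|$ is nonpositive on the diameter and exceeds $\log2$ at $t_j$. Hence $M(r,\psi_j)\ge2Be^{cr}$ for all large $r$. In particular, for a suitable $C_1$,
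$$M(r,\psi_j)\ge N^3\qquad\text{when } r=C_1\log N .$$

*Step 2: one variable.* Fix such an $x$, and regard each $\varphi_j$ as a function of $t$ on the line $x+te$. We show by induction on $k\le J$ that
$$\|U_1\|_I\preceq\|F\|_I,\qquad F=\sum_{j\le k}U_je^{\varphi_j},$$
for all polynomials $U_j$ of degree at most $N$ with $\|U_j\|_I\le1$. The case $k=1$ is clear.

Let $k\ge2$. We may assume $U_k\not\equiv0$, and we put $V=U_k/\|U_k\|_I$. The operator
$$\mathcal DF=VF'-(V'+\varphi_k'V)F$$
annihilates the $k$th term, and
$$\mathcal DF=\sum_{j<k}\{VU_j'-V'U_j+(\varphi_j'-\varphi_k')U_jV\}e^{\varphi_j}.$$
Let $G_j$ be the expression in braces, with $\varphi_j'-\varphi_k'$ replaced by its Taylor polynomial of degree $N$. It is a polynomial of degree at most $3N$, and $\|G_j\|_I\le CN^2$ by (1).

Next, (1) gives $\|F''\|_I\le CN^4$, so Landau's inequality gives $\|\mathcal DF\|_I\le CN^2\|F\|_I^{1/2}$. By Lemma 11,
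$$\Big\|\sum_{j<k}G_je^{\varphi_j}\Big\|_I\le CN^2\|F\|_I^{1/2}+CN^{-N/5}.$$
The induction hypothesis for degree $3N$, applied to the $G_j/(CN^2)$, yields $\|G_1\|_I/N^2\preceq\|F\|_I$.

By Step 1 and Lemma 11, the Taylor polynomial of $\psi_k=\varphi_1'-\varphi_k'$ has modulus at least $N^3-1$ somewhere in $|t|\le r=C_1\log N$. Lemma 12 and (1) then give
$$e^{-CN}\|U_1\|_I\le M(2r,G_1)\le(1+4r/s)^{3N}\|G_1\|_I\le(\log N)^{CN}\|G_1\|_I .$$
This completes the induction.

*Step 3: several variables.* Applying (1) on lines through $x_0$, we find $x$ with $|x-x_0|\le s$ and $|P_1(x)|\ge C^{-N}\|P_1\|$. Step 2 with $U_j(t)=P_j(x+te)$ gives $\|P_1\|\preceq\|\sum_jP_je^{\varphi_j}\|$. Markov's inequality bounds the gradient of this sum by $CN^2$, so (2) finishes the proof. ∎

## Appendix B. Identifiability and stability results

Write $Dm_\theta[P]$ for the derivative of $m$ at $\theta$ in the direction $P$.

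**Lemma 13.** *Let $\Theta$ be as in Theorem 7. For all large $N$, all $\theta\in\Theta$, and all vectors $P$ of polynomials of degree at most $N$,*
$$\|Dm_\theta[P]\|_2\ge(\log N)^{-CN}\|P\|.$$

*Proof.* Normalize $\|P\|=1$. Put $\varepsilon=\|Dm_\theta[P]\|_2$ and $P_d=0$. We have
$$\Big(\sum_le^{f_l}\Big)^2D\pi_1[P]=\sum_{k\in\{c,a\}}\sum_{l\in\{n,d\}}(P_k-P_l)e^{f_k+f_l}.$$
The four exponents differ by $\pm u$, $\pm v$ or $\pm(u\pm v)$, none of which is affine. Theorem 6, with each exponent in turn as $\varphi_1$, gives $\|P_k-P_l\|\preceq\varepsilon$. Hence $\|P_c\|,\|P_a\|,\|P_n\|\preceq\varepsilon$.

Subtract the gate terms from $Dr_1[P]$ and use $\operatorname{expit}'(h)=(e^h+2+e^{-h})^{-1}$. After multiplication by a bounded positive function, we obtain $\|F\|_2\preceq\varepsilon$ for
$$F=P_{c1}e^{u}(e^{h_{a1}}+2+e^{-h_{a1}})+P_{a1}(e^{h_{c1}}+2+e^{-h_{c1}}).$$
Modulo affine functions, the exponents $h_{c1},0,-h_{c1}$ are distinct. If all three occurred among $u+h_{a1},u,u-h_{a1}$, the two triples would coincide, and summing them would make $u$ affine. So one of the three differs from each of the other five exponents by a non-affine function.

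This property is open in $\theta$. Thus $\Theta$ is a finite union of compact sets, on each of which a single choice of exponent works. Theorem 6 gives $\|P_{a1}\|\preceq\varepsilon$. The formula for $F$ then gives $\|P_{c1}\|_2\preceq\varepsilon$, and (2) gives $\|P_{c1}\|\preceq\varepsilon$.

The same argument applies to $r_0$, with $f_c-f_n$ in place of $u$. Altogether, $1=\|P\|\preceq\varepsilon$. ∎

**Lemma 14.** *Let $m(\theta)=\Psi\circ\theta$ with $\Psi$ smooth, and suppose the inequality of Lemma 13 holds on $\Theta\subset\mathcal E_B^D$. Then there is $\delta_0>0$ such that the implication in Theorem 7 holds for all $\theta\in\Theta$ and $\theta'\in\mathcal E_B^D$ with $\|\theta'-\theta\|\le\delta_0$.*

*Proof.* Let $\delta=\|\theta'-\theta\|\in(0,\delta_0]$, $L=\log(1/\delta)$ and $N=\lceil11L/\log L\rceil$. Let $P$ be the Taylor polynomial of degree $N$ of $\theta'-\theta$. For small $\delta_0$, Lemma 11 gives $\|\theta'-\theta-P\|\le N^{-N/5}\le\delta^2$. Taylor's formula for $\Psi$ now yields
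$$\varepsilon\ge\|Dm_\theta[P]\|_2-C\delta^2\ge\tfrac12\delta(\log N)^{-CN}-C\delta^2\ge\delta e^{-C'\Lambda(1/\delta)}.$$
Here we used $N\log\log N\asymp\Lambda(1/\delta)=o(L)$. If $\delta\le\varepsilon$, there is nothing to prove. Otherwise $\Lambda(1/\delta)\le\Lambda(1/\varepsilon)$, since $\Lambda$ is eventually increasing, and the claim follows. ∎

To pass from local to global, we use **Borel's theorem** (Borel, 1897): *if entire functions $\varphi_1,\dots,\varphi_J$ have nonconstant pairwise differences, then $e^{\varphi_1},\dots,e^{\varphi_J}$ are linearly independent.* The version on $\mathbb C^p$ follows by restriction to a generic line.

**Lemma 15.** *If $\theta,\theta'\in\mathcal E_B^7$, $\theta$ satisfies Assumption 4 and $m(\theta')=m(\theta)$ on $\mathcal X$, then $\theta'=\theta$.*

*Proof.* Let $\Gamma$ be the vector space of real entire functions modulo constants, totally ordered by a lexicographic order. By Borel's theorem, a finite sum $\sum_jc_je^{\varphi_j}$ has a well-defined support in $\Gamma$. The minimum and maximum of the support are additive under products. After clearing denominators, identities on $\mathcal X$ extend to $\mathbb C^p$.

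Put $A_k=e^{f_k}$ and $A_k'=e^{f_k'}$. Equality of $\pi_1$ reads
$$(A_c+A_a)(A_n'+A_d')=(A_n+A_d)(A_c'+A_a').$$
All coefficients are positive, so no terms cancel. Translate the supports to have minimum $0$, and let $|\cdot|$ denote absolute value in $\Gamma$. We obtain
$$\{0,|u|,|v'|,|u|+|v'|\}=\{0,|v|,|u'|,|v|+|u'|\},$$
where $u'$ and $v'$ are the contrasts of $\theta'$. Here $|u|$ and $|v|$ are positive and distinct.

If $u'$ or $v'$ were $0$, counting elements would make both $0$ and force $|u|=|v|$. So both are nonzero. Comparing the smallest positive elements and the largest elements gives $\{|u|,|v'|\}=\{|v|,|u'|\}$. Hence $|u'|=|u|$ and $|v'|=|v|$.

The four exponents are now distinct. Comparing their coefficients shows that, for a single positive function $\lambda$,
$$\{A'_c,A'_a\}=\lambda\{A_c,A_a\},\qquad\{A'_n,A'_d\}=\lambda\{A_n,A_d\}.$$
Thus $\rho'$ equals $\rho$ up to the swaps $c\leftrightarrow a$ and $n\leftrightarrow d$.

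Now use equality of $\pi_0$. A single swap would force $u\equiv0$ or $v\equiv0$. Both swaps would force $A_c+A_n=A_a+A_d$. Since $u,v\neq0$, this gives $f_c=f_d$ and $f_n=f_a$ in $\Gamma$, so $u+v=0$. All of these are excluded, and the gates agree.

Write $h=h_{c1}$ and $k=h_{a1}$. Equality of $r_1$ reads
$$e^u(e^h-e^{h'})(1+e^k)(1+e^{k'})=(e^{k'}-e^k)(1+e^h)(1+e^{h'}).$$
For a nonzero binomial $e^\varphi\pm e^\psi$, the minimum plus the maximum of the support is $\varphi+\psi$. If the two sides were nonzero, computing this quantity on each would give
$$2u+h+h'+k+k'=h+h'+k+k'\quad\text{in }\Gamma,$$
which is false. So $h'=h$ and $k'=k$. The argument for $r_0$ is identical. ∎

*Proof of Theorem 7.* Lemmas 13 and 14 cover the pairs with $\|\theta'-\theta\|\le\delta_0$. On the compact set of pairs with $\|\theta'-\theta\|\ge\delta_0$, the continuous function $\|m(\theta')-m(\theta)\|_2$ is positive by Lemma 15. Take $\varepsilon_0$ below its minimum. ∎

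## Appendix C. Asymptotic properties

**Lemma 16.** *For all large $n$ and all $\theta\in\mathcal E_B^7$, with $\mathbb P_\theta$-probability at least $1-1/n$,*
$$\ell(\theta')-\ell(\theta)\le-cn\|m(\theta')-m(\theta)\|_2^2+C(\log n)^{p+1}\quad\text{for all }\theta'\in\mathcal E_B^7 .$$

*Proof.* Take Taylor polynomials of degree $\lceil\log n\rceil$ and round their $O((\log n)^p)$ bounded coefficients to multiples of $n^{-2}$. By Lemma 11, this gives a $1/n$-net of $\mathcal E_B^7$ with log-cardinality at most $C(\log n)^{p+1}$.

For a point $\theta'$ of the net, $\mathbb E_\theta e^{\{\ell(\theta')-\ell(\theta)\}/2}$ is the $n$th power of a Hellinger affinity. By Assumption 1, it is at most $\exp\{-cn\|m(\theta')-m(\theta)\|_2^2\}$. Markov's inequality and a union bound give the claim on the net. It extends to $\mathcal E_B^7$ because $\ell/n$ and $m$ are Lipschitz for $\|\cdot\|$ on bounded sets. ∎

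*Proof of Theorem 5.* On $\mathcal E_B^7$, $\rho_c$ is bounded away from zero over $\mathcal X$. Hence $\tilde\Delta$ is Lipschitz for $\|\cdot\|$. By Hoeffding's inequality, $|\tilde\Delta(\theta)-\Delta(\theta)|\le n^{-1/2}\log n$ with probability at least $1-1/n$ for large $n$.

Intersect this event with that of Lemma 16. There $\ell(\hat\theta)-\ell(\theta)\le C(\log n)^{p+1}$, so $\theta\in\mathcal C$. This proves (i).

Every $\theta'\in\mathcal C$ has $\ell(\theta')\ge\ell(\theta)-(\log n)^{p+2}$, and therefore
$$\|m(\theta')-m(\theta)\|_2^2\le C(\log n)^{p+2}/n.$$
Theorem 7 gives $\|\theta'-\theta\|\le n^{-1/2}e^{C\Lambda(n)}$ for all $\theta'\in\mathcal C$, including $\hat\theta$. Part (ii) follows. ∎

The lower bounds need an approximation lemma. We use the identity
$$\Big\|e^{-|x|^2/2\tau^2}\sum_\alpha c_\alpha x^\alpha\Big\|_{\mathcal H}^2=\sum_\alpha c_\alpha^2\,\alpha!\,\tau^{2|\alpha|}$$
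of Steinwart et al. (2006).

**Lemma 17.** *Let $\phi$ be holomorphic near $\{|z|\le R\}$, real at real points, and bounded there by $b$, with $R\ge2\sqrt p$. For every $N$ there is $\phi_N\in\mathcal H$ with*
$$\|\phi-\phi_N\|\le2be^{R^2/2\tau^2}(\sqrt p/R)^N,\qquad\|\phi_N\|_{\mathcal H}^2\le b^2\sum_{k<N}(k+p-1)!\,\tau^{2k}\inf_{0<\varrho\le R}e^{\varrho^2/\tau^2}\varrho^{-2k}.$$

*Proof.* Expand $\phi(z)e^{z^Tz/2\tau^2}=\sum_kH_k(z)$ in homogeneous polynomials, and set $\phi_N=e^{-|x|^2/2\tau^2}\sum_{k<N}H_k$. Cauchy's estimate gives
$$\max_{|z|=1}|H_k|\le be^{\varrho^2/2\tau^2}\varrho^{-k}\qquad(0<\varrho\le R).$$
Taking $\varrho=R$ proves the first bound.

On the unit sphere of $\mathbb C^p$, the monomials are orthogonal, and $z^\alpha$ has mean square $(p-1)!\,\alpha!/(|\alpha|+p-1)!$. So the coefficients of $H_k$ satisfy $\sum_{|\alpha|=k}c_\alpha^2\alpha!\le(k+p-1)!\max_{|z|=1}|H_k|^2$. This proves the second bound. ∎

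*Proof of Theorem 8.* For small $t>0$, change only $h_{c1}$ and $h_{a1}$, by
$$\begin{aligned}
\phi_c&=\log\{1+te^{-f_c}(1+e^{-h_{c1}})\}-\log\{1-te^{-f_c}(1+e^{h_{c1}})\},\\
\phi_a&=\log\{1-te^{-f_a}(1+e^{-h_{a1}})\}-\log\{1+te^{-f_a}(1+e^{h_{a1}})\}.
\end{aligned}\tag{3}$$
This adds $t$ to $e^{f_c}Q_{c1}$ and subtracts $t$ from $e^{f_a}Q_{a1}$. The observed law is unchanged, and the CACE increases by at least $ct$.

Let $\mu(R)$ be the largest modulus of $f_c,f_a,h_{c1},h_{a1}$ on $\{|z|\le R\}$. If $te^{2\mu(R)}\le1/4$, then $\phi_c$ and $\phi_a$ satisfy the hypotheses of Lemma 17 with $b=8te^{2\mu(R)}$. In each case we choose $t$, $R$ and $N$ so that both functions satisfy
$$\|\phi-\phi_N\|=o(n^{-1/2}),\qquad\|\phi_N\|_{\mathcal H}\to0.\tag{4}$$

*Case (i).* Take
$$t=n^{-1/2}e^{\Lambda(n)/10},\qquad R^2=\frac{\log\log n}{2B},\qquad N=\Big\lfloor\frac{\log n}{4\log\log n}\Big\rfloor .$$
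Then $\mu(R)\le B\sqrt{\log n}$, so $be^{R^2/2\tau^2}\le te^{O(\sqrt{\log n})}=te^{o(\Lambda(n))}$. Also $N\log(R/\sqrt p)=\{1/8+o(1)\}\Lambda(n)$. Since $1/8>1/10$, the first part of (4) holds. With $\varrho=1$, the norm bound is at most $bC^NN^{N/2}\le n^{-3/8+o(1)}$.

*Case (ii).* Take $N=\lceil\log n\rceil$, $R=\tau\sqrt N$ and $t=e^{-C_2\sqrt{\log n}}$. Now $\mu(R)\le C(1+R)$, so $b\le\sqrt t$ if $C_2$ is large. The approximation error is at most $2e^{N/2}(\sqrt p/R)^N=o(n^{-1/2})$. With $\varrho=\tau\sqrt k$ for $k\ge1$, Stirling's formula bounds the squared norm by $CtN^{p+1}$, which tends to $0$.

Let $\theta'$ be $\theta$ perturbed by the two approximations $\phi_N$. By (4), $\theta'\in\mathcal B(\theta,\gamma)$ for large $n$, and
$$\Delta(\theta')-\Delta(\theta)\ge ct-o(n^{-1/2}).$$
This exceeds $2\delta(n)$ for large $n$, taking $C=2C_2$ in case (ii).

The two observed laws differ only through $r_1$, by $o(n^{-1/2})$ uniformly. The affected probabilities are bounded away from zero, so the Kullback–Leibler divergence between the laws of the $n$-samples tends to $0$. By Pinsker's inequality, so does their total variation distance. For any estimator, the probabilities under $\theta$ and $\theta'$ of an error at least $\delta(n)$ therefore sum to at least $1-o(1)$. ∎

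## Appendix D. Proof of Theorem 10

Put $m(\theta)=\Psi\circ\theta$.

*Local stability.* Let $q(y)$ be a common positive denominator of the $\Psi_w$. For $b\in\mathbb R^D$,
$$q(y)^2\,b^T\nabla\Psi_w(y)=\sum_\alpha(c_{w\alpha}^Tb)\,e^{\alpha^Ty},$$
a finite sum over distinct $\alpha\in\mathbb Z^D$. By non-redundancy, the vectors $c_{w\alpha}$ span $\mathbb R^D$. On $\Theta$, the exponents $\alpha^T\theta$ have non-affine pairwise differences.

For a polynomial direction with $\|P\|=1$, Theorem 6 thus gives $\|c_{w\alpha}^TP\|\preceq\|Dm_\theta[P]\|_2$ for all $w$ and $\alpha$. Hence $1\preceq\|Dm_\theta[P]\|_2$. The inequality of Lemma 13 holds, and Lemma 14 applies.

*Identification up to $\mathcal G$.* Suppose $m(\theta')=m(\theta)$ with $\theta\in\Theta$ and $\theta'\in\mathcal E_B^D$. Assume that some $\theta_j$ lies outside the span of $1,\theta_1',\dots,\theta_D'$. Choose a linear functional $\lambda$ on the real entire functions that vanishes on this span and has $\lambda(\theta_j)=1$.

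By Borel's theorem, $e^\varphi\mapsto\lambda(\varphi)e^\varphi$ defines a derivation on the ring spanned by the exponentials, and hence on its field of fractions. This derivation annihilates $m(\theta')$. Therefore $(b^T\nabla\Psi)\circ\theta\equiv0$ for $b=(\lambda(\theta_i))_i\neq0$. Borel's theorem then gives $c_{w\alpha}^Tb=0$ for all $w$ and $\alpha$, a contradiction.

So every $\theta_j$ lies in the span. Since the $\theta_j$ are independent modulo constants, $\theta'=A\theta$ for an invertible affine $A$. After clearing denominators, $\Psi(A\theta)=\Psi(\theta)$ is a vanishing combination of functions $e^{a^T\theta}$ with distinct $a\in\mathbb R^D$. All its coefficients vanish by Borel's theorem, so $A\in\mathcal G$.

*Part (i).* We claim that the implication in Theorem 7 holds with $\inf_{A\in\mathcal G}\|\theta'-A\theta\|$ in place of $\|\theta'-\theta\|$. If not, there are $\theta^{(k)}\in\Theta$, $\theta'^{(k)}\in\mathcal E_B^D$ and $\varepsilon_k\to0$ that violate it with $C=k$. Pass to a subsequence converging to $(\theta,\theta')$.

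Then $m(\theta')=m(\theta)$, so $\theta'=A\theta$ for some $A\in\mathcal G$. The set $A\Theta$ satisfies the hypotheses of the theorem for a larger $B$. Local stability, applied to $A\theta^{(k)}$ and $\theta'^{(k)}$, gives a contradiction.

The proof of Lemma 16 applies unchanged to $\Psi$. Combining it with the claim, as in the proof of Theorem 5, gives (i).

*Part (ii).* Linear independence modulo affine functions persists on $\mathcal B(\theta,\gamma)$ for small $\gamma$. Shrink $\gamma$ until this set has diameter at most the $\delta_0$ of Lemma 14. Maximum likelihood over $\mathcal B(\theta,\gamma)$ then attains the upper bound, by Lemmas 14 and 16.

For the lower bound, the Jacobian of $\Psi$ has rank less than $D$ over the field of rational functions of $e^{y_1},\dots,e^{y_D}$. Its kernel therefore contains a nonzero vector $V(y)$ of polynomials in these exponentials. By Borel's theorem, $V\circ\theta\not\equiv0$.

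Apply Lemma 17 to each coordinate of $\phi=t\,V\circ\theta$, with $t$, $R$ and $N$ as in case (i) of Theorem 8. Again $b\le te^{O(\sqrt{\log n})}$, so (4) holds. Since $Dm_\theta[\phi]=0$,
$$\|m(\theta+\phi_N)-m(\theta)\|\le C\|\phi-\phi_N\|+Ct^2=o(n^{-1/2}),$$
while $\|\phi_N\|\ge ct$. The two-point argument of Theorem 8 completes the proof. ∎
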